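\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Training Generative Models: Local Search Finds\\ Optimal Space-Filling Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative network can approximate a $d$-dimensional distribution from $m<d$ inputs by folding its latent cube into a space-filling manifold. We prove that local optimization finds such manifolds, and that those it finds are optimal up to a constant factor. The generator is a ReLU network with $O(N)$ neurons. Its output layer is trained, from coarse to fine, on an entropic Wasserstein loss with a Jacobian penalty. For every $m<d$ and every positive Lipschitz density on a convex body, \emph{every} sequence of warm-started local minima has Wasserstein error $O(N^{-1/d})$ and Jacobian norm $O(N^{1/m-1/d})$. No map attains this error with a Jacobian norm of smaller order. The proof shows that second-order stability makes the Kantorovich potential almost superharmonic. For $m<d/2$, an elementary argument gives the same rates on connected compact manifolds, with the exact Wasserstein loss. For $m>d/2$, some condition on the support is necessary.
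\end{abstract}

\section{Introduction}

Generative models represent a distribution as the image of simple noise under a neural network. The dimension $m$ of the noise is fixed before training, while the intrinsic dimension $d$ of the data is rarely known. It is therefore important to understand what training does when $m<d$.

The question of existence is well understood. Bailey and Telgarsky (2018) and Yang, Li and Wang (2022) build networks that raise the dimension of their input. Wang, Niu, Wang and Li (2025), extending Dahal et al.\ (2022), approximate distributions on manifolds from any input dimension and describe a trade-off between dimension, accuracy and complexity. In their simulations, minimizing a Wasserstein loss folds a segment into a curve that fills a square, and a square into a sheet that fills a cube. Their first open problem is to guarantee that such generators can be fitted. Bailey and Telgarsky similarly ask whether training creates the space-filling structure that an optimal generator needs.

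The same pictures appeared much earlier in self-organizing maps (Kohonen, 1984) and elastic nets (Durbin and Willshaw, 1987). A small loss does not by itself explain them, since a curve that visits the data in random order can also have small loss. What needs explaining is why a local search folds the latent space \emph{economically}. Economical foldings are not easy to construct even by hand: maps between cubes with the sharp H\"older exponent $m/d$ were obtained in general only recently (Badger and Palmer, 2026; Shchepin, 2026).

In this work we measure economy by the $L^2$ norm of the Jacobian. A generator with error $\epsilon$ must have $\|\nabla g\|_{L^2}\gtrsim\epsilon^{1-d/m}$. We prove that coarse-to-fine training attains this bound for every $m<d$ when the target has a positive Lipschitz density on a convex body. The initialization and the optimizer are arbitrary. Each stage need only end at an approximate second-order stationary point without increasing the objective. We know of no earlier theorem showing that local optimization produces space-filling generators of optimal order.

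The main step is an inequality for the loss landscape. At every stable point whose transport cost is below a fixed threshold, that cost is a small fraction of the penalty, up to the resolution of the loss. Refining the network then lowers the objective fast enough to keep pace with its global minimum.

Section 2 gives the setting and earlier work, and Section 3 states the results. Section 4 applies them to the targets simulated by Wang et al.\ (2025). Section 5 derives the theorems from five lemmas, and Section 6 discusses what remains open. The Appendix contains all remaining proofs.

\section{Preliminaries}

\subsection{Generative Models}

Let $\rho$ be uniform on $[0,1]^m$. At level $k\ge1$, put $n=2^k$, $N=N_k=n^m$ and $\Lambda=\{1,\dots,n\}^m$. For $y=(y_j)\in(\RR^D)^\Lambda$, define
\[
g_y(z)=\sum_{j\in\Lambda}y_j\,\phi\big((n-1)z-j+\one\big),\qquad
\phi(t)=\big(1-\max(0,t_1,\dots,t_m)+\min(0,t_1,\dots,t_m)\big)_+ .
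\]
This is the piecewise linear interpolant of $y$ on the Kuhn triangulation. It is a ReLU network with $O(mN)$ hidden neurons, depth $O(\log(m+1))$ and output weights $y$ (compare He et al., 2020). We train $y$.

Write $\langle v,w\rangle=N^{-1}\sum_jv_j\cdot w_j$ and $\|v\|^2=\langle v,v\rangle$. Let $j\sim l$ denote grid neighbours, and set
\[
\mu_y=\frac1N\sum_j\delta_{y_j},\qquad (Ly)_j=\sum_{l\sim j}(y_j-y_l),\qquad
R(y)=\langle y,Ly\rangle=\frac1N\sum_{\text{edges }\{j,l\}}|y_j-y_l|^2 .
\]
The same notation applies to scalar arrays. Note that $\|Ly\|^2\le4mR(y)$.

We pass to the next level by one of the two usual upsampling rules. For $m=1$, copying is $(U_0y)_{2j-1}=(U_0y)_{2j}=y_j$, and linear upsampling is
\[
(U_1y)_{2j-1}=\tfrac34y_j+\tfrac14y_{j-1},\qquad (U_1y)_{2j}=\tfrac34y_j+\tfrac14y_{j+1},
\]
with $y_0=y_1$ and $y_{n+1}=y_n$. For $m>1$, the rule is applied in every coordinate.

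\begin{lemma}\label{lem:grid}
We have $W_2(g_{y\sharp}\rho,\mu_y)+n^{-1}\|\nabla g_y\|_{L^2}\le C_m\sqrt{R(y)}$. Moreover,
\[
\mu_{U_0y}=\mu_y,\quad R(U_0y)=\tfrac12R(y),\quad R(U_1y)\le\tfrac14R(y),\quad \|U_1y-U_0y\|^2\le\tfrac m{16}R(y).
\]
\end{lemma}

\subsection{Optimal Transport}

Here $W_p$ is the Wasserstein-$p$ distance. All targets have support of diameter at most one, translated to contain the origin. For a target $\nu$ and a temperature $\tau\ge0$, the training objective is
\begin{equation}\label{eq:obj}
\cE_\tau(y;\nu)=\min_{(X,J)}\big\{\EE|X-y_J|^2+2\tau I(X;J)\big\}+\lambda R(y).
\end{equation}
The minimum is over couplings of $X\sim\nu$ with $J$ uniform on $\Lambda$, and $I$ is mutual information. The first term is the entropic transport loss used for generators by Genevay, Peyr\'e and Cuturi (2018), without debiasing. At $\tau=0$ it equals $W_2^2(\mu_y,\nu)$. We omit $\nu$ when it is the data distribution $Q$.

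For $\tau>0$, let $(X,J)$ always denote the optimal coupling, and put
\[
Y=y_J,\qquad b_j=\EE[X\mid J=j],\qquad T(y)=\EE|X-Y|^2\ge W_2^2(\mu_y,\nu).
\]

\begin{lemma}\label{lem:calc}
For $\tau>0$ there are numbers $\beta_j$ such that $\PP(J=j\mid X=x)\propto e^{(x\cdot y_j+\beta_j)/\tau}$. The function $\cE_\tau$ is smooth. With respect to $\langle\cdot,\cdot\rangle$,
\begin{align*}
\tfrac12\nabla\cE_\tau&=y-b+\lambda Ly,\\
\tfrac12\nabla^2\cE_\tau[v,v]&=\|v\|^2+\lambda R(v)-\frac1\tau\min_{f\in L^2(\nu),\ \xi\in\RR^\Lambda}\EE\big(X\cdot v_J-f(X)-\xi_J\big)^2 .
\end{align*}
\end{lemma}

\subsection{Coarse-to-fine Training}

\begin{definition}
Let $0<\tau\le1$. A point $y$ is \emph{stable} for $\cE_\tau$ if
\begin{equation}\label{eq:stable}
\max_j|y_j-b_j+\lambda(Ly)_j|\le\tau,\qquad \tfrac12\nabla^2\cE_\tau(y)[v,v]\ge-\tau\|v\|^2\quad\text{for all }v.
\end{equation}
A \emph{training run} with temperatures $(\tau_k)_{k\ge k_0}$ is a sequence of points $y^k$, at level $k$ and stable for $\cE_{\tau_k}$, such that
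\[
\cE_{\tau_{k+1}}(y^{k+1})\le\min_{i\in\{0,1\}}\cE_{\tau_{k+1}}(U_iy^k)+\tau_{k+1}.
\]
\end{definition}

Every local minimum is stable. One therefore obtains a run by taking the better upsampling at each level and descending to any local minimum. This resembles progressive growing (Karras et al., 2018).

\subsection{Existing Work}

Objective \eqref{eq:obj} is an elastic net in which every node carries the same mass. Durbin, Szeliski and Yuille (1989) analyse the first instability of the elastic net. Rose, Gurewitz and Fox (1990) show that a cluster splits when its variance exceeds the temperature. We use that criterion, and must show that the mass constraints cannot suppress it at more than a few nodes.

Kobayashi, Hayase and Kim (2024) study transport fitting under a Sobolev budget, including a lower bound and local improvements. Chambolle, Duval and Machado (2023) study global minimizers under a length penalty. For unregularized point clouds, M\'erigot, Santambrogio and Sarrazin (2021) prove that one Lloyd step from well-separated points gives $W_2^2\lesssim N^{-1/d}$, whereas the optimal order is $N^{-2/d}$ for $d\ge3$.

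We consider two classes of targets.

\begin{assumption}\label{as:convex}
$\MM$ is a convex body in a $d$-dimensional subspace of $\RR^D$, and $Q$ has a positive Lipschitz density $q$ on $\MM$.
\end{assumption}

\begin{assumption}\label{as:manifold}
$\MM\subset\RR^D$ is a smooth, compact, connected $d$-manifold without boundary. The density of $Q$ on $\MM$ is bounded above and below by positive constants.
\end{assumption}

Let $Q_s$ be the empirical measure of the first $s$ terms of an iid sample from $Q$. We use two published results.

\begin{lemma}[Theorem 2 of Borda, 2023]\label{lem:borda}
Under Assumption \ref{as:manifold}, for $s\ge2$, $\EE W_2(Q_s,Q)\le Cs^{-1/d}$ if $d\ge3$, and $\EE W_2(Q_s,Q)\le C\sqrt{(\log s)/s}$ if $d=2$.
\end{lemma}

\begin{lemma}[Theorem 3 of Jin et al., 2017]\label{lem:jin}
Let $f\ge0$ have $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and let $\epsilon\le L_1^2/L_2$. With probability at least $1-p$, perturbed gradient descent from $x_0$ returns a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{L_2\epsilon}$. It uses $O(L_1f(x_0)/\epsilon^2)$ gradient evaluations, up to logarithmic factors in these parameters, $1/p$ and the dimension.
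\end{lemma}

The stopping rule of that algorithm ensures that the returned value is at most $f(x_0)$.

\section{Main Theory}

\begin{theorem}[Optimality of Trained Generators]\label{thm:main}
Let Assumption \ref{as:convex} hold, let $1\le m<d$, and fix $\lambda\ge8md$. There is $K_0>1$ with the following property. Fix $K\ge K_0$, put $\tau_k=(K/N_k)^{2/d}$, and let $k_0$ be the first level with $N_k\ge K$. Then every training run satisfies, at every level,
\[
W_2^2(\mu_{y^k},Q)+\lambda R(y^k)\ \le\ CN_k^{-2/d}\ \le\ C'\min_y\big\{W_2^2(\mu_y,Q)+\lambda R(y)\big\}.
\]
In particular, the network $g=g_{y^k}$ satisfies
\begin{equation}\label{eq:rates}
W_2(g_\sharp\rho,Q)\le CN_k^{-1/d},\qquad \|\nabla g\|_{L^2}\le CN_k^{1/m-1/d}.
\end{equation}
The constants do not depend on the run, on $k$ or on $D$.
\end{theorem}

Training thus reaches error $\epsilon$ with $O(\epsilon^{-d})$ neurons and Jacobian norm $O(\epsilon^{1-d/m})$. The Hessian condition in \eqref{eq:stable} is essential: the constant array $y_j=\EE X$ is critical at every level and is preserved by both upsamplings.

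The theorem rests on the following inequality, which does not involve warm starts.

\begin{theorem}[Landscape Inequality]\label{thm:landscape}
Let Assumption \ref{as:convex} hold, and fix $m\ge1$, $\lambda\ge0$ and $\delta>0$. There are $\epsilon_0,K_1,C>0$ such that, if $N\tau^{d/2}\ge K_1$, every stable point with $T(y)+\tau\le\epsilon_0$ satisfies
\[
T(y)\le\delta\lambda R(y)+C\tau .
\]
\end{theorem}

When the dimension is heavily underestimated, a much simpler argument covers curved targets. It uses the exact loss, with as many samples as nodes.

\begin{theorem}[Statistical Guarantees on Manifolds]\label{thm:manifold}
Suppose $\EE W_2(Q_s,Q)\le As^{-a}$ for all $s$, where $0<a<1/(2m)$. Take $\lambda>0$ so small that $\gamma^2:=\frac{1+8m\lambda}{2+8m\lambda}<4^{-ma}$. For $k\ge1$, let $y^k$ be a local minimum of $\cE_0(\cdot\,;Q_{N_k})$ whose value, when $k>1$, is at most that of $U_0y^{k-1}$. Then
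\[
\EE\Big[W_2(g_{y^k\sharp}\rho,Q)+N_k^{-1/m}\|\nabla g_{y^k}\|_{L^2}\Big]\le C(m,a,A,\lambda)\,N_k^{-a}.
\]
In particular, under Assumption \ref{as:manifold} with $m<d/2$, the bounds \eqref{eq:rates} hold in expectation.
\end{theorem}

The next result shows that \eqref{eq:rates} is optimal among all maps, and that the support matters once $m>d/2$.

\begin{proposition}[Lower Bounds]\label{prop:lower}
\emph{(i)} Suppose $Q(B(x,r))\le Cr^d$ for all balls, as holds under either assumption. Every probability measure with at most $N$ atoms has $W_1$ distance at least $cN^{-1/d}$ from $Q$. For small $\epsilon$, every $g\in H^1([0,1]^m;\RR^D)$ with $W_1(g_\sharp\rho,Q)\le\epsilon$ has $\|\nabla g\|_{L^2}\ge c\epsilon^{1-d/m}$.

\emph{(ii)} If the support of $Q$ is disconnected and $\lambda>0$, then $\min_y\cE_0(y)\ge cN^{-1/m}$.
\end{proposition}

Two further consequences concern point clouds and computation.

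\begin{corollary}\label{cor:cloud}
Under Assumption \ref{as:convex} with $\lambda=0$, fix a large $K$, let $N\ge K$, and put $\tau=(K/N)^{2/d}$. Then every stable point satisfies $W_2(\mu_y,Q)\le CN^{-1/d}$.
\end{corollary}

\begin{corollary}\label{cor:gd}
In the setting of Theorem \ref{thm:main}, perturbed gradient descent on the empirical objectives $\cE_{\tau_k}(\cdot\,;Q_s)$ produces a training run up to size $N$ with probability at least $1-p$. The sample size $s$ and the number of exact gradient evaluations are polynomial in $N$, $1/p$ and $\log D$.
\end{corollary}

\section{Examples}

We ran no experiments. The following are consequences of Section 3 for the three uniform targets of Wang et al.\ (2025), after rescaling.

\paragraph{The square.} For $m=1$ and $d=2$, every run in Theorem \ref{thm:main} yields a curve with error $O(N^{-1/2})$ and length $O(N^{1/2})$. These are the orders achieved by the Hilbert curve with $N$ vertices.

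\paragraph{The cylinder.} Its uniform measure is a Lipschitz image of the uniform measure on a flat torus. By Lemma \ref{lem:borda}, Theorem \ref{thm:manifold} applies with $m=1$ and any $a<1/2$. The optimal exponents are reached up to an arbitrarily small loss.

\paragraph{The cube.} For $d=3$ and $m\in\{1,2\}$, every run has error $O(N^{-1/3})$. The Jacobian norm is $O(N^{2/3})$ for curves and $O(N^{1/6})$ for sheets. The second case has $m>d/2$ and needs the landscape inequality.

\section{Sketch of the Proof}

The deductions below are complete, given the lemmas proved in the Appendix. Constants $c,C$ may depend on $Q$, $m$ and $\lambda$. They do not depend on $N$, $\tau$, $y$ or the small parameters $\ell,\eta$ unless indicated.

Every stable point satisfies
\begin{equation}\label{eq:max}
\dist(y_j,\MM)\le\tau\quad\text{for all }j.
\end{equation}
Indeed, let $e$ be a unit vector and let $j$ maximize $e\cdot y_j$. Then $e\cdot(Ly)_j\ge0$, so $e\cdot y_j\le e\cdot b_j+\tau$. Since $b_j\in\MM$ and $\MM$ is convex, \eqref{eq:max} follows.

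The component of $y$ normal to the span of $\MM$ therefore has size at most $\tau$. It does not affect the coupling. Deleting it preserves stability, changes $T$ by at most $\tau^2$, and does not increase $R$. For Theorem \ref{thm:landscape} and Lemmas \ref{lem:var}--\ref{lem:crude} we may thus take $D=d$.

\subsection{Proof of Theorem \ref{thm:landscape}}

Fix a stable point. Define
\[
\psi(x)=\frac{|x|^2}2-\tau\log\sum_je^{(x\cdot y_j+\beta_j)/\tau},\qquad a(x)=\EE[Y\mid X=x],
\]
and let $p_j$ be the density of $X$ given $J=j$, relative to $Q$. Differentiation gives
\begin{equation}\label{eq:id}
\nabla\psi=x-a,\qquad \nabla a=\frac{\operatorname{Cov}(Y\mid X=x)}\tau\succeq0,\qquad \nabla\log p_j=\frac{y_j-a}\tau .
\end{equation}
The field $a$ is bounded and has nonnegative divergence. By the divergence theorem,
\begin{equation}\label{eq:TG}
\int|\nabla\psi|^2dQ\ \le\ T=\int|\nabla\psi|^2dQ+\tau\int\operatorname{div}a\,dQ\ \le\ \int|\nabla\psi|^2dQ+C\tau .
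\end{equation}
We localize the energy with the measure
\[
e(B)=\EE\big[|X-Y|^2(\one_B(X)+\one_B(Y))\big]+\frac\lambda N\sum_{j:\,y_j\in B}\ \sum_{l\sim j}|y_j-y_l|^2,
\]
whose total mass is $2T+2\lambda R$. All balls below are closed and centred in $\MM$.

First, stability bounds the variance of $X$ given $J$, outside a few blocks of nodes.

\begin{lemma}\label{lem:var}
Let $B$ have radius $r\ge\sqrt\tau$, and put $c_j=\EE[X\mid J=j,X\in B]$. Let $\omega\in\RR^\Lambda$ vanish where $y_j\notin B$, and partition $\Lambda$ into blocks $\alpha$. There are $h_\alpha\in[0,1]$ with $\sum_\alpha h_\alpha\le Cr^d\tau^{-d/2}$ such that
\[
(1-h_\alpha)\,\EE\big[\omega_J^2\one_\alpha(J)\one_B(X)|X-c_J|^2\big]\le d\tau\big[(1+\tau)\|\omega\one_\alpha\|^2+\lambda R(\omega\one_\alpha)\big].
\]
\end{lemma}

A Cram\'er--Rao argument turns this upper bound into a lower bound on the variance of $Y$ given $X$, which equals $\tau(d-\Delta\psi)$. The leading constants cancel exactly, leaving a weak form of $\Delta\psi\le0$. This is \eqref{eq:second} below. Chewi and Pooladian (2023) apply covariance inequalities to entropic potentials in a different problem.

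\begin{lemma}\label{lem:local}
Let $0<\eta\le1/2$ and $N\tau^{d/2}\ge\eta^{-m-2}$. Let $B$ have radius $r$ with $\eta^{-3/2}\sqrt\tau\le r\le\eta$, and suppose $|\nabla\psi|\le r$ on $B\cap\MM$. If the vector field $V$ and the function $\chi\ge0$ are $1$-Lipschitz on $\RR^d$ and vanish outside $B$, then
\begin{align}
\Big|\int V\cdot\nabla\psi\,dQ\Big|&\le C\big(e(B)+\eta r^{d+2}\big),\label{eq:first}\\
-\int\nabla(\chi^2)\cdot\nabla\psi\,dQ&\le C\big(e(B)+\eta r^{d+2}\big).\label{eq:second}
\end{align}
\end{lemma}

Next, we cover $\MM$ by balls much larger than the local displacement $|\nabla\psi|$.

\begin{lemma}\label{lem:cover}
Let $0<\ell\le1/2$ and $\eta=\ell^{2d+2}$. If $T+\tau$ is small enough in terms of $\ell$, there are finitely many balls $B_i=B(x_i,r_i)$ such that:
\begin{enumerate}
\item[(a)] the balls $B(x_i,r_i/2)$ cover $\MM$, and each point of $\RR^d$ lies in at most $C$ of the $B_i$;
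\item[(b)] $\eta^{-3/2}\sqrt\tau\le r_i\le\eta$, and $|\nabla\psi|\le\ell r_i$ on $B_i\cap\MM$;
\item[(c)] $\eta\sum_ir_i^{d+2}\le C(T+\eta^{-2}\tau)$.
\end{enumerate}
\end{lemma}

Take $K_1=\eta^{-m-2}$ and consider one of these balls, $B=B(x_i,r)$. Since $B\cap\MM$ is convex, $\psi-\psi(x_i)$ extends from it to an $\ell r$-Lipschitz function $\tilde\psi$ on $\RR^d$. On $B$ we have $|\tilde\psi|\le\ell r^2$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, supported in $B$, equal to one on $B(x_i,r/2)$, and satisfying $|\nabla\theta|\le C/r$ and $|\nabla^2\theta|\le C/r^2$. Put
\[
\chi=\theta\sqrt{2\ell r^2-\tilde\psi},\qquad V=(2\ell r^2-\tilde\psi)\nabla(\theta^2).
\]
Then $\chi$ is $C\sqrt\ell$-Lipschitz and $V$ is $C\ell$-Lipschitz. Almost everywhere on $\MM$,
\[
\theta^2|\nabla\psi|^2=-\nabla(\chi^2)\cdot\nabla\psi+V\cdot\nabla\psi .
\]
Applying Lemma \ref{lem:local} to the rescaled $\chi$ and $V$ gives
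\[
\int_{B(x_i,r/2)}|\nabla\psi|^2dQ\le C\ell\big(e(B)+\eta r^{d+2}\big).
\]
Sum over the cover and use \eqref{eq:TG} to obtain
\[
T\le C\ell(T+\lambda R)+C\eta^{-2}\tau .
\]
Choosing $\ell$ with $C\ell\le\min(1,\delta)/2$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}}

We need a crude bound to reach the threshold $\epsilon_0$, and a comparison between $\cE_\tau$ and $\cE_0$.

\begin{lemma}\label{lem:crude}
Every stable point satisfies $T\le8m\lambda^2R+C\tau+C/(N\tau^{d/2})$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $0<\tau\le1$ and $\eta>0$. If $\cE_\tau(y)\le\cE_\tau(y')+\tau$, then
\[
T(y)+\lambda R(y)\le(1+\eta)\cE_0(y')+C_\eta\tau .
\]
\end{lemma}

Write $T_k=T(y^k)$, $R_k=R(y^k)$ and $S_k=T_k+\lambda R_k$. By \eqref{eq:max}, $S_{k_0}\le C$. Let $\epsilon_0,K_1$ be given by Theorem \ref{thm:landscape} with $\delta=1/\lambda$.

\subsubsection{Step 1: reaching the threshold}

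Put $c_0=1/(2+16m\lambda)$. Lemma \ref{lem:crude} gives $\lambda R_k/2\ge c_0S_k-C(\tau_k+1/K)$. Hence, by Lemma \ref{lem:grid},
\[
\cE_0(U_0y^k)\le T_k+\tfrac12\lambda R_k\le(1-c_0)S_k+C(\tau_k+1/K).
\]
Lemma \ref{lem:entropy} with $\eta=c_0/2$ yields
\[
S_{k+1}\le(1-c_0/2)S_k+C(\tau_k+1/K),
\]
where $C$ does not depend on $K$. Choose $K_0>\max(1,K_1)$ with $2C/(c_0K_0)\le\epsilon_0/2$. Then there is a level $k_1$, independent of the run, such that $S_k+\tau_k\le\epsilon_0$ for all $k\ge k_1$.

\subsubsection{Step 2: the optimal rate}

For $k\ge k_1$, Theorem \ref{thm:landscape} gives $T_k\le R_k+C\tau_k$. By Lemma \ref{lem:grid} and $\lambda\ge8md$,
\[
\cE_0(U_1y^k)\le2T_k+\frac m8R_k+\frac\lambda4R_k\le\Big(\frac14+\frac{17}{64d}\Big)S_k+C\tau_k .
\]
On the other hand, $m\le d-1$ implies
\[
\frac{\tau_{k+1}}{\tau_k}=4^{-m/d}\ge\frac14+\frac{\log4}{4d}>\frac14+\frac{17}{64d}.
\]
Lemma \ref{lem:entropy} with small $\eta$ therefore gives $S_{k+1}\le\gamma_0S_k+C\tau_k$ for some $\gamma_0<4^{-m/d}$. It follows that $S_k/\tau_k$ is bounded, uniformly over runs. Lemma \ref{lem:grid} gives \eqref{eq:rates}, and Proposition \ref{prop:lower}(i) gives the comparison with the global minimum.\qed

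\subsection{Proof of Theorem \ref{thm:manifold}}

Number the samples by an optimal matching to $y=y^k$, obtaining an array $x$. The quadratic $v\mapsto\|x-v\|^2+\lambda R(v)$ lies above the objective and touches it at $y$. Thus $y$ minimizes this quadratic, so $x-y=\lambda Ly$ and
\[
W_2^2(\mu_y,Q_{N_k})\le4m\lambda\cdot\lambda R(y).
\]
Write $E_k=\cE_0(y^k;Q_{N_k})$. Copying preserves the loss and halves the penalty, so $\cE_0(U_0y^k;Q_{N_k})\le\gamma^2E_k$. The triangle inequality gives
\[
\sqrt{E_{k+1}}\le\gamma\sqrt{E_k}+W_2(Q_{N_k},Q_{N_{k+1}}).
\]
Comparison with a constant array shows that $E_1\le1$. The last term has expectation at most $2AN_k^{-a}$. Since $\gamma<2^{-ma}$, we obtain $\EE\sqrt{E_k}\le CN_k^{-a}$. Lemma \ref{lem:grid} and the triangle inequality prove the bound. If $m<d/2$, then $d\ge3$, and Lemma \ref{lem:borda} allows $a=1/d$.\qed

\section{Discussion}

For convex supports, nonconvexity of the training objective costs only a constant factor, in every latent dimension below $d$. On general connected manifolds we proved the same rates only for $m<d/2$. A tear in the generator has energy of order $N^{-1/m}$, which is negligible against $N^{-2/d}$ exactly in that range.

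Three limitations remain. First, we do not know whether training is optimal on curved connected manifolds when $d/2\le m<d$. Second, we train only the output layer, evaluate the loss on a latent grid, and use a penalty. The theorems therefore do not cover the unpenalized, fully trained networks simulated by Wang et al.\ (2025). Third, optimality concerns the trade-off between error and Jacobian norm. We do not claim that the number of neurons is minimal, and the constants may grow quickly with $d$.

\appendix
\section{Additional Proof Details}

\subsection{Proof of Lemma \ref{lem:grid}}

Assign the cube $\prod_i[(j_i-1)/n,j_i/n]$ to node $j$. On this cube, $g_y$ is a convex combination of values $y_l$ with $\|l-j\|_\infty\le1$. Thus $|g_y-y_j|^2$ is at most $C_m$ times the sum of the squared lengths of the edges near $j$. Integrating proves the transport bound. On each Kuhn simplex, every partial derivative is $n-1$ times a difference along a grid edge. This proves the gradient bound.

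For upsampling, first let $m=1$. Put $d_j=y_{j+1}-y_j$, with $d_0=d_n=0$. The nonzero increments of $U_0y$ are the $d_j$. The increments of $U_1y$ are $d_j/2$ and $(d_{j-1}+d_j)/4$. The entries of $U_1y-U_0y$ are $\pm d_j/4$. These facts give the claims for $m=1$.

Both one-dimensional operators have nonnegative entries, row sums one and column sums two. They do not increase $\|\cdot\|$, and $U_0$ preserves it. They also commute with differences in other coordinates. This proves the claims about $R$ for all $m$. The last bound follows by changing one coordinate at a time and applying Cauchy--Schwarz.\qed

\subsection{Proof of Lemma \ref{lem:calc}}

The minimum in \eqref{eq:obj} equals $\EE|X|^2+\|y\|^2-2H(y)$, where $H(y)=\max\{\EE[X\cdot y_J]-\tau I(X;J)\}$. Define
\[
\Phi(y,\beta)=\int\tau\log\Big(\frac1N\sum_je^{(x\cdot y_j+\beta_j)/\tau}\Big)d\nu(x)-\frac1N\sum_j\beta_j .
\]
The Gibbs variational principle gives $H(y)\le\Phi(y,\beta)$. The function $\Phi$ is smooth and is coercive in $\beta$ modulo constants. Its second derivative in the direction $(v,\xi)$ is
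\begin{equation}\label{eq:phi2}
\tau^{-1}\,\EE\Var(X\cdot v_J+\xi_J\mid X),
\end{equation}
where $J$ given $X$ has the Gibbs law. This is positive if $v=0$ and $\xi$ is nonconstant. The minimizer $\beta(y)$ is therefore unique modulo constants and smooth in $y$.

At this minimizer, $J$ has uniform marginal, so $H(y)=\Phi(y,\beta(y))$. Differentiating gives $\nabla H=b$. Differentiating again shows that $\nabla^2H[v,v]$ is the minimum of \eqref{eq:phi2} over $\xi$.\qed

\subsection{Proof of Lemma \ref{lem:var}}

Let $\Lambda_B=\{j:y_j\in B\}$, which we may assume nonempty. Let $\pi_B$ be the law of $(X,J)$ restricted to $B\times\Lambda_B$, without normalization. Under $\pi_B$, the conditional law of $J$ given $X=x$ is
\[
t_j(x)=\frac{e^{(x\cdot y_j+\beta_j)/\tau}}{\sum_{l\in\Lambda_B}e^{(x\cdot y_l+\beta_l)/\tau}} .
\]

\paragraph{Step 1: a counting bound.} We claim that
\begin{equation}\label{eq:M}
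M:=\sum_{j\in\Lambda_B}\max_{x\in B}t_j(x)\le Cr^d\tau^{-d/2}.
\end{equation}
This is a Shtarkov (1987) sum, and we bound it using the change of variables of Minty (1962). Let $x_j$ maximize $t_j$ on $B$. The points $x_j+y_j$ lie in a ball of radius $2r$. Divide that ball into at most $Cr^d\tau^{-d/2}$ cells of diameter at most $\sqrt\tau$.

If $j$ and $l$ fall in the same cell, then $(x_j-x_l)\cdot(y_j-y_l)\le\tau/4$. Hence
\[
t_j(x_j)t_l(x_l)=e^{(x_j-x_l)\cdot(y_j-y_l)/\tau}\,t_j(x_l)t_l(x_j)\le e^{1/4}\,t_j(x_l)t_l(x_l).
\]
So $t_j(x_j)\le e^{1/4}t_j(x_l)$. Fixing $l$ and summing over $j$ shows that each cell contributes at most $e^{1/4}$. This proves \eqref{eq:M}.

\paragraph{Step 2: the effect of the mass constraints.} In this step, norms and inner products are those of $L^2(\pi_B)$. Let $P_X$ and $P_J$ be the projections onto functions of $X$ and of $J$. Let $P$ be the projection onto the sum of their ranges, which is closed because $P_J$ has finite rank.

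If a unit vector $f$ is supported on $\{J\in\alpha\}$, conditional Cauchy--Schwarz gives
\begin{equation}\label{eq:PX}
\|P_Xf\|^2\le\sum_{j\in\alpha\cap\Lambda_B}\max_Bt_j .
\end{equation}
Applying this to the normalized indicators of single nodes gives $\operatorname{tr}(P_XP_JP_X)\le M$.

Let $(u_s)$ be an orthonormal eigenbasis of $P_XP_JP_X$ on the range of $P_X$, with eigenvalues $\gamma_s\in[0,1]$. The vectors $(u_s-P_Ju_s)/\sqrt{1-\gamma_s}$ with $\gamma_s<1$ form an orthonormal basis of the range of $P-P_J$. Now let $f_\alpha$ be unit vectors supported on distinct blocks, with $P_Jf_\alpha=0$. Then
\begin{equation}\label{eq:lev}
\sum_\alpha\|Pf_\alpha\|^2=\sum_{s:\,\gamma_s<1}\sum_\alpha\frac{\langle f_\alpha,u_s\rangle^2}{1-\gamma_s}
\le\#\{s:\gamma_s>\tfrac12\}+2\sum_\alpha\|P_Xf_\alpha\|^2\le4M .
\end{equation}
For $\gamma_s>1/2$, we bounded the inner sum by one using Bessel's inequality. The last step uses the trace bound and \eqref{eq:PX}.

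\paragraph{Step 3: testing stability.} For a coordinate vector $e_i$, test \eqref{eq:stable} with $v=\omega\one_\alpha e_i$. Put $f_{\alpha,i}=(X-c_J)\cdot v_J$, so that $P_Jf_{\alpha,i}=0$. Restricting the expectation in Lemma \ref{lem:calc} to $B\times\Lambda_B$ can only decrease it. Therefore
\[
\|f_{\alpha,i}-Pf_{\alpha,i}\|_{L^2(\pi_B)}^2\le\tau\big[(1+\tau)\|\omega\one_\alpha\|^2+\lambda R(\omega\one_\alpha)\big].
\]
Set $h_\alpha=\max_i\|Pf_{\alpha,i}\|^2/\|f_{\alpha,i}\|^2$ in $L^2(\pi_B)$, with $0/0=0$. By \eqref{eq:lev}, $\sum_\alpha h_\alpha\le4dM$. Summing the last display over $i$ finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:local}}

Write $\Xi=e(B)+\eta r^{d+2}$. The hypotheses give $\tau\le\eta^3r^2\le\eta r$ and $|V|,\chi\le r$. If $Y\in B$, then either $X$ lies in the doubled ball or $|X-Y|>r$. Hence
\begin{equation}\label{eq:mass}
r^2\,\PP(Y\in B)\le Cr^{d+2}+e(B).
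\end{equation}

\paragraph{Step 1: the first-order bound.} By \eqref{eq:id},
\[
\int V\cdot\nabla\psi\,dQ=\EE\big[(V(X)-V(Y))\cdot(X-Y)\big]+\langle V(y),b-y\rangle .
\]
The first term has absolute value at most $e(B)$. So does $\lambda\langle V(y),Ly\rangle$, by summation over edges. By \eqref{eq:stable} and \eqref{eq:mass}, the second term differs from $\lambda\langle V(y),Ly\rangle$ by at most $\tau r\,\PP(Y\in B)\le C\Xi$. This proves \eqref{eq:first}.

\paragraph{Step 2: a weighted variance bound.} Put $\omega_j=\chi(y_j)$. Then $\lambda R(\omega)\le e(B)$, and $\eta\|\omega\|^2\le C\Xi$ by \eqref{eq:mass}. Partition $\Lambda$ using a lattice of cubes of side $\lceil1/\eta\rceil$. Under a uniformly random shift, each edge is cut with probability at most $\eta$. Some shift therefore satisfies
\[
\sum_\alpha R(\omega\one_\alpha)\le R(\omega)+2m\eta\|\omega\|^2 .
\]

Apply Lemma \ref{lem:var}, and discard the blocks with $h_\alpha>\eta$. The fraction of discarded nodes is at most
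\[
C\eta^{-m-1}r^d/(N\tau^{d/2})\le C\eta r^d .
\]
Let $w$ equal $\omega$ on the remaining blocks and zero elsewhere. Put $U=w_J\one_B(X)(X-c_J)$. Summing over the remaining blocks gives
\begin{equation}\label{eq:U}
\tau^{-1}\EE|U|^2\le d\,\EE w_J^2+C\Xi .
\end{equation}

\paragraph{Step 3: the boundary.} Let $\delta_\MM(x)=\dist(x,\RR^d\setminus\MM)$, and set
\[
\vartheta=\min\{1,\delta_\MM/(\eta r)\},\qquad \zeta=\vartheta\chi .
\]
The layer $\{x\in B\cap\MM:\delta_\MM(x)<\eta r\}$ has volume at most $C\eta r^d$. This follows from the coarea formula, since each level set of $\delta_\MM$ bounds a convex set and so has area at most $Cr^{d-1}$ inside $B$. Comparing $w_J$, $\chi(Y)$, $\chi(X)$ and $\zeta(X)$ in turn gives
\begin{equation}\label{eq:wz}
\EE(w_J-\zeta(X))^2\le C\Xi .
\end{equation}

\paragraph{Step 4: the Cram\'er--Rao argument.} The Lipschitz field $\zeta(x)(x-c_j)p_j(x)q(x)$ vanishes on $\partial\MM$, so its divergence integrates to zero. Multiply this identity by $w_j$, average over $j$, and use \eqref{eq:id}. The result is
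\[
d\,\EE[w_J\zeta(X)]=-\tau^{-1}\EE[U\cdot Z],\qquad
Z=\zeta(X)(Y-a(X))+\tau\,(\nabla\zeta+\zeta\nabla\log q)(X).
\]
The two summands of $Z$ are orthogonal, because the first has mean zero given $X$. Also $|\nabla\zeta|\le2/\eta$. Thus
\[
\tau^{-1}\EE|Z|^2\le\int\zeta^2(d-\Delta\psi)\,dQ+C\tau\eta^{-2}r^d,
\]
and the last term is at most $C\Xi$. Using $-2U\cdot Z\le|U|^2+|Z|^2$, then \eqref{eq:U} and \eqref{eq:wz}, we obtain
\begin{equation}\label{eq:super}
\int\zeta^2\Delta\psi\,dQ\le d\,\EE(w_J-\zeta(X))^2+C\Xi\le C\Xi .
\end{equation}

\paragraph{Step 5: removing the cutoff.} Integration by parts gives
\[
\int\zeta^2\Delta\psi\,dQ=-\int\vartheta^2\nabla(\chi^2)\cdot\nabla\psi\,dQ+2\int\chi^2\vartheta\,\nabla\vartheta\cdot(a-x)\,dQ-\int\zeta^2\nabla\log q\cdot\nabla\psi\,dQ .
\]
Replacing $\vartheta^2$ by one in the first term on the right costs at most $C\eta r^{d+2}$, by the layer bound and $|\nabla\psi|\le r$. The third term has absolute value at most $Cr^{d+3}\le C\eta r^{d+2}$.

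For the second term, take $x$ in the layer where $\delta_\MM$ is differentiable. The supporting hyperplane at its nearest boundary point shows that $\nabla\delta_\MM(x)\cdot(z-x)\ge-\delta_\MM(x)$ for all $z\in\MM$. By \eqref{eq:max} and convexity, $a(x)$ is within $\tau$ of $\MM$. Hence
\[
\nabla\vartheta\cdot(a-x)\ge-\frac{\delta_\MM(x)+\tau}{\eta r}\ge-2 .
\]
The second term is therefore at least $-C\eta r^{d+2}$. Now \eqref{eq:super} gives \eqref{eq:second}.\qed

\subsection{Proof of Lemma \ref{lem:cover}}

We first show that a large displacement persists on a set of comparable size. This use of monotonicity is standard; see Goldman and Otto (2020).

Let $x\in\MM$ and $t=|\nabla\psi(x)|\ge4\tau$. Let $z$ be the midpoint of $x$ and $a(x)$. If $|x'-z|\le t/4$, monotonicity of $a$ gives
\[
(a(x')-x')\cdot(x'-x)\ge(a(x)-x')\cdot(x'-x)=\frac{t^2}4-|x'-z|^2\ge\frac{3t^2}{16}.
\]
Since $|x'-x|\le3t/4$, we get $|\nabla\psi(x')|\ge t/4$. The point $z$ is within $\tau/2\le t/8$ of $\MM$, and $t\le2$. By convexity, a ball of radius $s\le1$ centred in $\MM$ meets $\MM$ in volume at least $cs^d$. Consequently,
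\begin{equation}\label{eq:persist}
|\nabla\psi|\ge t/4\quad\text{on a subset of }B(x,t)\cap\MM\text{ of volume at least }ct^d .
\end{equation}
With \eqref{eq:TG}, this yields $\sup_\MM|\nabla\psi|\le4\tau+CT^{1/(d+2)}$.

Put $r_*=\eta^{-3/2}\sqrt\tau$, and define on $\RR^d$ the $\frac12$-Lipschitz function
\[
r(x)=\max\Big\{r_*,\ \max_{x'\in\MM}\Big(\frac2\ell|\nabla\psi(x')|-\frac12|x-x'|\Big)\Big\}.
\]
Then $|\nabla\psi|\le\ell r(x)$ on $B(x,r(x))\cap\MM$. If $T+\tau$ is small enough, we also have $r(x)\le\eta$ and $\ell r_*\ge8\tau$.

Choose a maximal disjoint family of balls $B(x_i,r_i/10)$, with $x_i\in\MM$ and $r_i=r(x_i)$. It is finite, and (b) holds. For each $x\in\MM$, some $i$ satisfies $|x-x_i|\le(r(x)+r_i)/10$, which implies $|x-x_i|\le r_i/2$. If $z\in B_i$, then $r_i/2\le r(z)\le3r_i/2$. Comparing volumes of the disjoint small balls bounds the overlap. This proves (a).

Suppose $r(x)>r_*$, let $x'$ attain the inner maximum, and put $t=|\nabla\psi(x')|$. Then $t\ge\ell r(x)/2\ge4\tau$ and $|x-x'|\le4t/\ell$. By \eqref{eq:persist}, the average of $|\nabla\psi|\one_\MM$ over $B(x,5t/\ell)$ is at least $c\ell^dt\ge c\ell^{d+1}r(x)/2$. The Hardy--Littlewood maximal inequality in $L^2$ now gives
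\[
\sum_ir_i^{d+2}\le C\int_\MM r(x)^2dx\le Cr_*^2+C\ell^{-2d-2}T .
\]
Multiplying by $\eta$ proves (c).\qed

\subsection{Proof of Lemma \ref{lem:crude}}

We have $T=\|b-y\|^2+\EE|X-b_J|^2$. By \eqref{eq:stable},
\[
\|b-y\|^2\le2\lambda^2\|Ly\|^2+2\tau^2\le8m\lambda^2R+2\tau^2 .
\]
Apply Lemma \ref{lem:var} with $B=B(0,2)$, $\omega\equiv1$ and singleton blocks. Here $c_j=b_j$ and $|X-b_j|\le1$, so
\[
\EE\big[|X-b_j|^2\mid J=j\big]\le d\tau(2+2m\lambda)+h_j .
\]
Averaging over $j$ finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $h$ denote differential entropy on the span of $\MM$. Since Gaussians maximize entropy for a given variance,
\[
I(X;J)=h(X)-h(X\mid J)\ge-\log\|q\|_\infty-\frac d2\log\frac{2\pi eT}d .
\]
For $0<\eta'<1$, use $d\log s\le\eta's+C_{\eta'}$ with $s=T/\tau$. This gives
\[
\cE_\tau(y)-d\tau\log(1/\tau)\ge(1-\eta')\big(T(y)+\lambda R(y)\big)-C_{\eta'}\tau .
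\]

For an upper bound we use block approximation, as in Carlier et al.\ (2017). Partition $\MM$ into at most $C\tau^{-d/2}$ cells of diameter at most $\sqrt\tau$. In an optimal unregularized coupling for $y'$, resample $X$ from $Q$ within its cell. The new coupling has mutual information at most $\log(C\tau^{-d/2})$ and cost at most $(W_2(\mu_{y'},Q)+\sqrt\tau)^2$. Hence
\[
\cE_\tau(y')-d\tau\log(1/\tau)\le(1+\eta')\cE_0(y')+C_{\eta'}\tau .
\]
Combine the two bounds, with $(1+\eta')/(1-\eta')=1+\eta$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

(i) For small $c$, the balls of radius $2cN^{-1/d}$ around $N$ atoms carry at most half the mass of $Q$. This proves the first claim. Now replace $g$ by its averages on $n^m$ equal cubes. The Poincar\'e inequality gives
\[
cn^{-m/d}\le W_1(g_\sharp\rho,Q)+n^{-1}\|\nabla g\|_{L^2}.
\]
Taking $n=\lfloor(c/2\epsilon)^{d/m}\rfloor$ yields $\|\nabla g\|_{L^2}\ge n\epsilon$.

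(ii) Split the support into nonempty compact sets $A,A'$ at distance $\Delta>0$. Both have positive mass. Let $S$ be the set of nodes at least as close to $A$ as to $A'$. Mass moved from $S$ to $A'$, or from $S^c$ to $A$, travels at least $\Delta/2$. Thus
\[
\big||S|/N-Q(A)\big|\le4W_2^2(\mu_y,Q)/\Delta^2 .
\]
So either $W_2(\mu_y,Q)\ge c$, and we are done, or both $S$ and $S^c$ have at least $cN$ nodes. In the second case at least $c'n^{m-1}$ grid edges join them (Bollob\'as and Leader, 1991). Each such edge satisfies
\[
\Delta\le\dist(y_j,A\cup A')+|y_j-y_l|+\dist(y_l,A\cup A').
\]
Squaring and summing gives $n^{m-1}\le CN\cE_0(y)$.\qed

\subsection{Proof of Corollary \ref{cor:cloud}}

Lemma \ref{lem:crude} gives $T\le C\tau+C/K$. For large $K$ and small $\tau$, Theorem \ref{thm:landscape} applies and gives $T\le C\tau$. When $\tau$ is bounded below, the same estimate follows from $T\le4$.\qed

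\subsection{Proof of Corollary \ref{cor:gd}}

We bound the derivatives of $H$ for any target supported in $\MM$. Let $\|v\|=1$, so that $\|v\|_\infty:=\max_j|v_j|\le\sqrt N$. Taking $\xi=0$ in \eqref{eq:phi2} gives $0\le\nabla^2H[v,v]\le1/\tau$.

Let $\xi$ minimize \eqref{eq:phi2}. That expression is an integral over $x$ of a positive combination of the terms $(x\cdot(v_j-v_l)+\xi_j-\xi_l)^2$. If the sorted values of $\xi$ had a gap larger than $2\|v\|_\infty$, shrinking the gap would decrease it. So $f=X\cdot v_J+\xi_J$ has oscillation at most $2N\|v\|_\infty$.

Differentiate $\nabla^2H[v,v]$ along $v$. The term containing the derivative of $\xi$ vanishes by minimality. Therefore
\[
|\nabla^3H[v,v,v]|=\tau^{-2}\big|\EE(f-\EE[f\mid X])^3\big|\le8N^{9/2}\tau^{-2}=:L_3 .
\]

Start the first level in the unit ball, and each later level at the upsampling with the smaller empirical objective. By Lemma \ref{lem:jin}, polynomially many gradient evaluations give a point satisfying \eqref{eq:stable} for $Q_s$ with both tolerances halved, without increasing that objective. The proof of \eqref{eq:max} applies to these points. Hence all starting and returned points have $|y_j|\le2$, and all starting values are bounded.

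It remains to pass from $Q_s$ to $Q$. Put $F=H(\cdot\,;Q)-H(\cdot\,;Q_s)$. The integrand of $\Phi$ is $\|y\|_\infty$-Lipschitz in $x$, so $|F|\le\epsilon:=3W_1(Q,Q_s)$ when $\|y\|_\infty\le3$. At the returned point, central differences with step $t\le N^{-1/2}$ give
\[
\|\nabla F\|\le\epsilon/t+L_3t^2,\qquad \|\nabla^2F\|\le4\epsilon/t^2+L_3t .
\]
Choose $t$, and then $\epsilon$, to be sufficiently small inverse powers of the final size $N$. Each returned point is then stable for $Q$, and the descent condition for $Q$ holds with slack $4\epsilon\le\tau$. Since $\EE W_1(Q,Q_s)\le Cs^{-1/(d+1)}$ (Dudley, 1969), Markov's inequality shows that a polynomial sample size suffices. A union bound over the $O(\log N)$ levels completes the proof.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Badger, M. and Palmer, K. (2026). Space-filling surfaces: sharp H\"older continuous parameterizations from squares to cubes. arXiv:2608.21246.
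\item Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{NeurIPS}.
\item Bollob\'as, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11.
\item Borda, B. (2023). Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59; arXiv:2110.00295.
\item Carlier, G., Duval, V., Peyr\'e, G. and Schmitzer, B. (2017). Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49.
\item Chambolle, A., Duval, V. and Machado, J. M. (2023). One-dimensional approximation of measures in Wasserstein distances. arXiv:2304.14781.
\item Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361.
\item Dahal, B., Havrilla, A., Chen, M., Zhao, T. and Liao, W. (2022). On deep generative models for approximation and estimation of distributions on manifolds. \emph{NeurIPS}.
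\item Dudley, R. M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40.
\item Durbin, R., Szeliski, R. and Yuille, A. (1989). An analysis of the elastic net approach to the traveling salesman problem. \emph{Neural Comput.} 1.
\item Durbin, R. and Willshaw, D. (1987). An analogue approach to the travelling salesman problem using an elastic net method. \emph{Nature} 326.
\item Genevay, A., Peyr\'e, G. and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. \emph{AISTATS}.
\item Goldman, M. and Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53.
\item He, J., Li, L., Xu, J. and Zheng, C. (2020). ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.} 38.
\item Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. (2017). How to escape saddle points efficiently. \emph{ICML}.
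\item Karras, T., Aila, T., Laine, S. and Lehtinen, J. (2018). Progressive growing of GANs for improved quality, stability, and variation. \emph{ICLR}.
\item Kobayashi, F., Hayase, J. and Kim, Y.-H. (2024). Monge--Kantorovich fitting with Sobolev budgets. arXiv:2409.16541.
\item Kohonen, T. (1984). \emph{Self-Organization and Associative Memory}. Springer.
\item M\'erigot, Q., Santambrogio, F. and Sarrazin, C. (2021). Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. \emph{NeurIPS}.
\item Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29.
\item Rose, K., Gurewitz, E. and Fox, G. (1990). Statistical mechanics and phase transitions in clustering. \emph{Phys. Rev. Lett.} 65.
\item Shchepin, E. V. (2026). On surfaces, that fill the space. arXiv:2610.36766.
\item Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.
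\item Wang, K., Niu, H., Wang, Y. and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.
\item Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145.
\end{list}}

\end{document}
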